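\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{Double Traversals and the Direction of the Sweep:\\
Implications for Picker Routing and the Rectilinear TSP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic programs for the order picking problem sweep a rectangular warehouse and keep one partial route for each state of the sweep line. When the line meets $h$ aisles or cross-aisles, the number of standard states grows like $(4+\sqrt8)^h\approx6.83^h$. Double traversals of subaisles are known to be largely avoidable, and we ask how many states this saves. The answer depends on the direction of the sweep. In the usual aisle-by-aisle direction no standard state can be discarded: every non-empty state is forced by some instance. In the block-by-block direction, with $m$ aisles, the states can be replaced by a Catalan number $C_{m+1}$ of words, all but at most $2^m$ of which are forced. This gives an exact algorithm with exponential factor $4^m$ for any number of blocks. When all picks lie at intersections the base drops below $3.78$, and no selection of standard states brings it below $3.70$. In particular, the rectilinear traveling salesman problem for $N$ points on $m$ vertical (or $m$ horizontal) lines can be solved deterministically in time $O(3.78^mN+N\log N)$, improving the $O(m7^mN)$ bound of Cambazard and Catusse.
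\end{abstract}

\section{Introduction}

In the order picking problem, a picker must leave a depot, collect a list of items and return by a shortest route. For rectangular warehouses the problem is strongly NP-hard \cite{prunet}, but dynamic programming solves it in linear time for two cross-aisles \cite{ratliff}, three cross-aisles \cite{roodbergen}, or any fixed number \cite{pansart}. Cambazard and Catusse \cite{cambazard} counted the states of this method, whose number grows like $6.83^h$ for $h$ cross-aisles. They deduced an $O(h7^hN)$ algorithm for the rectilinear traveling salesman problem (TSP) with $N$ points on $h$ horizontal lines. To our knowledge this is still the best published bound in terms of $h$ for arbitrary coordinates.

A more recent line of work concerns double traversals of subaisles. Revenant et al.\ \cite{revenant} removed them from single-block warehouses. Dunn et al.\ showed that they are never needed for connectivity \cite{dunn-connecting}, nor in the boundary subaisles when two aisles are non-empty \cite{dunn-boundary}. The last paper names smaller state spaces as a benefit of such results. The gains obtained so far are fewer stages and transitions \cite{dunn-deterministic,dunn-modified}. They leave the states unchanged and improve the running time by a constant factor for one and two blocks.

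In this paper, we ask how many states the structure of double traversals can save. For the usual sweep, which moves from one aisle to the next, we prove that none of the standard states can be dropped. This holds for every number of blocks, including the layouts in which double traversals disappear altogether. However, this sweep line crosses only horizontal edges. A line that moves from one block to the next crosses the double traversals themselves, and here the saving is exponential. With $m$ aisles, the growth rate falls from $6.83^m$ to $4^m$, and it falls below $3.78^m$ when all picks lie at intersections. We prove lower bounds on the number of states with bases $4$ and $3.70$, respectively.

These results give faster exact algorithms. For picker routing with $m$ aisles and $n$ cross-aisles, the exponential factor $6.83^{\min\{m,n\}}$ improves to $\min\{4^m,6.83^n\}$, which is a gain whenever $m\le1.38n$. For the rectilinear TSP, the lines that carry the points can always be taken as the aisles, so the base improves from $6.83$ to $3.78$ with no further restriction.

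\section{Prerequisites}

A rectangular warehouse has $m$ vertical aisles and $n$ horizontal cross-aisles, with arbitrary spacings. Aisle $i$ meets cross-aisle $j$ at the intersection $v_{i,j}$, where cross-aisles are numbered from the bottom. A \emph{subaisle} is the part of an aisle between consecutive cross-aisles, and the $m$ subaisles between the same two cross-aisles form a \emph{block}. The set $P$ of picks includes the depot. Picks lie on aisles, and we allow them at intersections. We assume that at least two aisles contain picks, since the problem is otherwise trivial.

The warehouse graph has the intersections and picks as its vertices. A \emph{tour} is a multiset of its edges that is connected, covers $P$ and has even degrees. A tour of minimum length is \emph{minimal}. No edge has multiplicity three or more in a minimal tour, since two copies could be deleted. Each subaisle of a minimal tour has one of six configurations \cite{ratliff}:
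\begin{itemize}
\item \emph{single} or \emph{double}: the whole subaisle is traversed once or twice;
\item \emph{top} or \emph{bottom}: a doubled segment runs from that end to the farthest interior pick;
\item \emph{gap}: the subaisle is doubled except for a largest gap between consecutive interior picks;
\item \emph{none}: the subaisle is unused, which requires that it has no interior pick.
\end{itemize}

Consider a vertical or horizontal line that contains no vertex and crosses $h$ edges of the warehouse graph. The \emph{state} of a minimal tour on this line is a pair $(\mu,\pi)$. The vector $\mu\in\{0,1,2\}^h$ lists the multiplicities of the crossed edges. The partition $\pi$ groups the used edges by the components of the part of the tour to the left of, or below, the line. It is non-crossing, and each class has an even number of edges of multiplicity one. The set $\Omega(h)$ of all pairs with these properties is the standard state space, and its exponential growth rate is $4+\sqrt8$ \cite{cambazard}. A state is \emph{non-empty} if $\mu\ne0$. As in \cite{cambazard}, arithmetic on lengths and table look-ups take constant time.

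We use the transformation of Dunn et al.\ \cite{dunn-connecting}, which we call a \emph{slide}. Let $a,b$ be intersections of one aisle, and let $a',b'$ be the corresponding intersections of an adjacent aisle. Suppose that a tour contains the edge $bb'$ and two copies of the segment $ab$. The slide deletes one copy each of $bb'$ and $ab$, and adds one copy each of $aa'$ and $a'b'$. Length and degree parities are unchanged, no vertex is lost, and the path $b,a,a',b'$ replaces $bb'$. A slide therefore takes minimal tours to minimal tours.

Dunn et al.\ \cite{dunn-connecting,dunn-boundary} observed that a double traversal survives a slide only if it lies beside a single traversal. The next lemma puts their arguments in the form that we need. A tour is \emph{hanging} if no double subaisle has a horizontal edge at its lower end.

\begin{lem}\label{lem:hanging}
There is a minimal hanging tour in which the double subaisles of each block can be assigned to distinct adjacent single subaisles of that block.
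\end{lem}

\begin{proof}
Choose a minimal tour $T$ with the fewest double subaisles. Subject to this, maximize the sum of the heights of its horizontal edges, counted with multiplicity. Every subaisle that receives a new edge in a slide of $T$ is single or unused, since otherwise the slide would give a minimal tour with an edge of multiplicity three.

Suppose that a double subaisle has a horizontal edge at its lower end. Sliding this edge to the upper end raises it and does not increase the number of double subaisles. This contradicts the choice of $T$, so $T$ is hanging.

Let $Q$ be a maximal sequence of consecutive double subaisles in one aisle. Only its top vertex can have a horizontal edge. If it had none, then by parity the subaisles just above and below $Q$ would not be single, and $T$ would be confined to this aisle. So we may choose a horizontal edge at the top of $Q$. Assign each subaisle of $Q$ to its neighbor on the side of this edge. These neighbors are all single, since otherwise sliding the edge to the bottom of $Q$ would reduce the number of double subaisles. Finally, suppose that two sequences on opposite sides of a subaisle were both assigned to it. The slide for one leaves the other sequence and its edge in place. Performing both slides gives multiplicity three, which is impossible.
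\end{proof}

We also need a classical fact about plane graphs \cite{abrham}.

\begin{lem}\label{lem:euler}
In a connected plane multigraph with even degrees, the edge ends at each vertex can be paired without crossings so that the pairings form one closed trail through all edges.
\end{lem}

\begin{proof}
Start from any non-crossing pairings. If they form several trails, then at some vertex two consecutive ends belong to different trails. Pair these ends with each other, and pair their former partners with each other. This merges the two trails and creates no crossing. Repeat until one trail remains.
\end{proof}

\section{Main Results}

\subsection{Sweeping block by block}

A \emph{word} is a string over the four letters $\mathtt0$, $\mathtt2$, $\mathtt($ and $\mathtt)$ whose brackets are balanced. Brackets are a standard encoding of disjoint arcs in the plane \cite{enting,dorn}. We use them for single traversals. The letter $\mathtt2$ marks a doubled vertical edge, and the saving comes from storing no connectivity information for it. By Touchard's identity for the Catalan numbers $C_k=\frac1{k+1}\binom{2k}k$, the number of words of length $m$ is
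\[
\sum_k\binom m{2k}C_k\,2^{m-2k}=C_{m+1}=\Theta(4^m/m^{3/2}).
\]

\begin{thm}[Block-by-block algorithm]\label{thm:algorithm}
In a rectangular warehouse with $m$ aisles and $n$ cross-aisles, a minimal tour can be found in time
\[
O\bigl((m+n)\,4^m/\sqrt m+|P|\log|P|\bigr).
\]
\end{thm}

\begin{proof}
We first split a hanging tour into a closed trail and pendant segments, and then build both in one sweep.

\paragraph{Step 1: The core.}
Let $T$ be a minimal hanging tour. Its \emph{core} $K$ consists of its horizontal edges, with multiplicity, and its single subaisles. The core is non-empty and has even degrees. The lower end of a double subaisle is not in $K$, because it has no horizontal edge and hence, by parity, no single subaisle below it.

The rest of $T$ is a union of maximal doubled vertical segments. Each meets $K$, since $T$ is connected, and it can do so only at its highest intersection. Two facts follow:
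\begin{enumerate}
\item[(a)] $K$ is connected;
\item[(b)] every intersection visited by $T$ is in $K$ or is the lower end of a double subaisle.
\end{enumerate}

\paragraph{Step 2: The stages.}
We process the intersections cross-aisle by cross-aisle from the bottom, and from left to right within a cross-aisle. At $v=v_{i,j}$ we choose the multiplicity $0$, $1$ or $2$ of the edge to its right and the configuration of the subaisle above it, where these exist. We pay their lengths. At most six ends of core edges now meet $v$. We require their number to be even and choose a non-crossing pairing of them, with parallel edges drawn side by side.

After this stage, the frontier crosses aisles $1,\dots,i$ just below cross-aisle $j+1$, then the segment $v_{i,j}v_{i+1,j}$, and then aisles $i+1,\dots,m$ just below cross-aisle $j$. Reading along it, we write one bracket for each core edge. We write $\mathtt2$ for a subaisle with configuration double, top or gap, and $\mathtt0$ for one that is bottom, none or outside the warehouse. The pairings chosen so far join the core edges on the frontier by non-crossing arcs, and matching brackets record the two ends of an arc. This gives a word of length $m$, $m+1$ or $m+2$. Its length is $m$ whenever a cross-aisle has just been completed, and we then call it the word of the block above.

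The next word is determined by the current word and the choices at the next intersection. We replace the letters of the edges arriving there by those of the edges leaving, and join the arcs according to the pairing. This also shows whether any closed loop is formed.

\paragraph{Step 3: The permitted choices.}
Call $v$ \emph{anchored} if it meets a core edge or the subaisle above it is double. We impose two rules.
\begin{enumerate}
\item[(R1)] The vertex $v$ must be anchored if $v\in P$, if the letter below it is $\mathtt2$, or if the configuration above it is bottom or gap.
\item[(R2)] A loop may be closed only if it is the only loop formed and no brackets remain. A flag is then set, after which no core edge may be chosen.
\end{enumerate}
The algorithm starts from $\mathtt0^m$. At each stage it keeps a cheapest sequence of choices for each word and flag value. It returns a cheapest complete sequence with the flag set.

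\paragraph{Step 4: Correctness.}
Consider any complete sequence with the flag set. By (R2) its core edges form one closed trail, so all degrees are even. If an anchored vertex is not in the core, the subaisle above it is double, and by (R1) the next intersection above is anchored too. Continuing upward, we must reach the core. By (R1), every pick at an intersection is anchored, and every top, bottom or gap segment starts at an anchored vertex. The sequence therefore describes a tour.

Conversely, take a minimal hanging tour, which exists by Lemma~\ref{lem:hanging}. By (a), Lemma~\ref{lem:euler} applies to its core and gives pairings that satisfy (R2). Rule (R1) holds by (b). Hence the algorithm returns a minimal tour.

\paragraph{Step 5: Running time.}
The lengths of all configurations are found in time $O(mn+|P|\log|P|)$. Each of the $mn$ stages has $O(C_{m+1})$ words and a bounded number of choices per word. The effect of a choice on a word depends only on the aisle index. With the words indexed by a trie, these effects can be tabulated in time $O(m^2C_{m+1})$. The sweep then takes time $O(mnC_{m+1})$.
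\end{proof}

When all picks lie at intersections, each letter $\mathtt2$ stands for a full double traversal. The assignment in Lemma~\ref{lem:hanging} then restricts the words further. Let $\lambda=3.778\ldots$ be the largest root of $x^3-3x^2-4x+4$.

\begin{thm}[Picks at intersections]\label{thm:intersections}
If every pick lies at an intersection, a minimal tour can be found in time $O(m^2\lambda^mn)$.
\end{thm}

\begin{proof}
The only configurations are now single, double and none. Call a string \emph{supported} if its letters $\mathtt2$ can be assigned to distinct adjacent brackets. For the tour of Lemma~\ref{lem:hanging}, the word of every block is supported. Its word after $v_{i,j}$ therefore consists of a prefix of length $i$ of a supported string, at most two brackets, and a suffix of length $m-i$ of a supported string. We may restrict the algorithm to words of this form.

To count them, we ignore the balance condition. In a supported string, choose an assignment with as many letters $\mathtt2$ as possible assigned to the left. Then a $\mathtt2$ is assigned to the right only if it has no free bracket on its left, so the assignment is found by a greedy scan from left to right. After each letter the scan is in one of three situations: the letter is a free bracket ($B$), it is a $\mathtt2$ waiting for a bracket ($W$), or it is neither ($A$). In the order $A,B,W$, the numbers of letters leading from one situation to another are
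\[
\begin{pmatrix}1&2&1\\2&2&0\\2&0&0\end{pmatrix}.
\]
This matrix is irreducible and has characteristic polynomial $x^3-3x^2-4x+4$. So there are $O(\lambda^i)$ prefixes of length $i$ and, by reflection, $O(\lambda^{m-i})$ suffixes of length $m-i$. The two scans also recognize these strings in time $O(m)$.

Each of the $mn$ stages thus has $O(\lambda^m)$ words. If the words reached are stored in a trie, each takes time $O(m)$ to process.
\end{proof}

Given $N$ points on $m$ vertical lines, take these lines as aisles and draw a cross-aisle through each point. Distances between the points in this warehouse are their $\ell_1$ distances, and $n\le N$. Since $\lambda<3.78$, we obtain the following.

\begin{cor}\label{cor:tsp}
The rectilinear TSP for $N$ points on $m$ vertical lines, or on $m$ horizontal lines, can be solved deterministically in time $O(3.78^mN+N\log N)$.
\end{cor}

Table~\ref{tab:counts} compares the numbers of states and words for small $m$.

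\begin{table}[ht]
\centering
\begin{tabular}{lrrrrrrr}
\hline
$m$ & 2&3&4&5&6&7&8\\
\hline
Standard states \cite{cambazard} & 6&24&112&568&3032&16768&95200\\
Words & 5&14&42&132&429&1430&4862\\
Supported words & 2&7&23&64&193&627&2049\\
\hline
\end{tabular}
\caption{States and words across $m$ aisles. Stages in the middle of a cross-aisle have more words, within the bounds $O(C_{m+1})$ and $O(\lambda^m)$ proved above.}
\label{tab:counts}
\end{table}

\subsection{States that cannot be avoided}

An instance \emph{forces} a state on a line if every minimal tour has that state there. To construct such instances, we use picks to prescribe the vertical part of the tour.

Place $m$ aisles at spacing $1$ and $n\ge2$ cross-aisles at spacing $H=4mn+3$. Let $F$ be a non-empty set of subaisles with an even number in each block, and let $R$ be a set of intersections containing their ends. Put picks at unit spacing in the interior of each subaisle of $F$. For each $v\in R$ that is not an end of one of these subaisles, put a pick at distance $1$ below $v$, or above $v$ if it is on the bottom cross-aisle. The edge from $v$ to this pick is its \emph{stub}. We call this instance $I(F,R)$.

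A \emph{completion} is a multiset of horizontal edges which, together with one copy of $F$, forms a connected graph that contains $R$ and has even degrees. A \emph{link} is a segment of a cross-aisle between consecutive vertices of $R$. A link is \emph{odd} if an odd number of ends of subaisles of $F$ lie on its cross-aisle at or to the left of its left end, and \emph{even} otherwise. By parity, a shortest completion consists of one copy of each odd link and two copies of some even links. A completion exists whenever $F$ and the links together connect $R$.

\begin{lem}\label{lem:rigid}
If a completion exists, every minimal tour of $I(F,R)$ consists of one copy of $F$, two copies of each stub, and a shortest completion.
\end{lem}

\begin{proof}
A tour of this form has length at most $|F|H+4mn$. A subaisle of $F$ contributes $H$ to a minimal tour if it is single, and at least $2(H-1)>H+4mn$ otherwise. So all subaisles of $F$ are single, and at most $4mn$ remains for the other edges. Every other vertical edge is a stub or has length at least $H-2>4mn$. Hence only stubs are used, and each must be doubled to reach its pick. The horizontal edges form a completion, which must be shortest.
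\end{proof}

We will twice use a simple property of non-crossing partitions. If the classes $B_1,\dots,B_k$ are ordered by their least elements, then
\begin{equation}\label{eq:order}
B_s\cap[\min B_t,\max B_t]=\emptyset\qquad\text{for }s<t.
\end{equation}

\begin{thm}[Aisle-by-aisle states]\label{thm:aisles}
For every $n\ge2$, each non-empty state in $\Omega(n)$ is forced on a vertical line by an instance with $n$ cross-aisles and at most $4n+2$ aisles. No minimal tour of this instance has a double traversal.
\end{thm}

\begin{proof}
Let the state be $(\mu,\pi)$, with classes $B_1,\dots,B_k$ ordered as in \eqref{eq:order}. Call cross-aisle $j$ \emph{odd} if $\mu_j=1$. Put $q=4k-2$, and use $q+4$ aisles. We build $F$ and $R$ in groups, always including the ends of the chosen subaisles in $R$.
\begin{itemize}
\item For $1\le t\le k$, group $t$ contains all subaisles of aisle $4t-2$ between cross-aisles $\min B_t$ and $\max B_t$. Within this range, it also contains the subaisles of aisle $4t-3$ that lie above an even number of odd cross-aisles of $B_t$. It further contains the vertices $v_{i,j}$ with $j\in B_t$ and $4t-2\le i\le q+1$.
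\item Group $0$ contains all subaisles of aisle $q+3$, and the subaisles of aisle $q+4$ that lie above an even number of odd cross-aisles.
\end{itemize}
In each block, the number of subaisles in group $t\ge1$ has the parity of the number of odd cross-aisles of $B_t$ below the block. For group $0$ the same holds with all odd cross-aisles. So $F$ has an even number of subaisles in each block. Moreover, group $t\ge1$ has an odd number of subaisle ends on cross-aisle $j$ exactly when $j\in B_t$ and $\mu_j=1$.

Each group is connected by its subaisles and by links of length $1$. By \eqref{eq:order}, no later group $t'>t$ meets a cross-aisle of $B_t$. The links between different groups are therefore of two kinds. For each $j$ with $\mu_j\ne0$, a link of length $2$ joins $v_{q+1,j}$ to group $0$. All the others are even and have length at least $3$. In particular, $F$ and the links of length at most $2$ connect $R$, and Lemma~\ref{lem:rigid} applies.

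A shortest completion uses no link of length at least $3$. Indeed, deleting both copies leaves at most two components, and doubling a link of length at most $2$ rejoins them. Now consider the line between aisles $q$ and $q+1$.

\paragraph{Case 1: $\mu_j=0$.}
Any link of cross-aisle $j$ that meets the line has length at least $3$, so it is unused.

\paragraph{Case 2: $\mu_j=1$ and $j\in B_t$.}
All links from $v_{4t-2,j}$ to $v_{q+1,j}$ are odd, so they are used once.

\paragraph{Case 3: $\mu_j=2$ and $j\in B_t$.}
The unit links from $v_{4t-2,j}$ to $v_{q+1,j}$ are even. Suppose that one is unused. The vertices to its right, up to aisle $q+1$, can then be reached only through the link of length $2$. Exchanging that link for the unused one shortens the completion. Hence all these unit links are doubled.

\medskip\noindent
The multiplicities on the line are therefore $\mu$. To its left, the cross-aisles of $B_t$ are joined through aisle $4t-2$, and different groups are not joined. The partition is therefore $\pi$. Lemma~\ref{lem:rigid} also shows that there is no double traversal.
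\end{proof}

For example, all $5$ non-empty states of Ratliff and Rosenthal and all $23$ of Roodbergen and de Koster remain necessary, although double traversals can be excluded from both algorithms.

We return to the block-by-block sweep. A word defines a state in which each pair of matching brackets is a class of two single edges, and each $\mathtt2$ is a class by itself. Call a set $\Sigma\subseteq\Omega(m)$ \emph{sufficient} for a family of instances with $m$ aisles if, for each instance and each horizontal line that crosses the warehouse and contains no vertex, some minimal tour has its state in $\Sigma$. The tour may depend on the line and need not be hanging.

\begin{thm}[Block-by-block states]\label{thm:blocks}
Let $m\ge2$.
\begin{enumerate}
\item[(i)] For each of the $C_{m+1}-2^m$ words of length $m$ that contain a bracket, some instance with $m$ aisles forces its state on a horizontal line.
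\item[(ii)] Every set that is sufficient for the instances with $m$ aisles and all picks at intersections has at least $c\,\kappa^m/m^{3/2}$ states, where $\kappa=(1+\sqrt{41})/2>3.70$ and $c>0$ is an absolute constant.
\end{enumerate}
\end{thm}

\begin{proof}
Every non-crossing perfect matching $M$ of $2k\ge2$ points on a line has a \emph{mate}: a non-crossing perfect matching $M'$ such that $M\cup M'$ is a single cycle. For $k=1$, take $M'=M$. Otherwise, after a reflection if necessary, there are consecutive points $a,b,d$ with $ab\in M$. Take a mate of $M\setminus\{ab\}$, move its end at $d$ to $a$, and add the pair $bd$. Below, the pairs of a matching are numbered $1,\dots,k$ as in \eqref{eq:order}.

\paragraph{Part (i).}
Let $M$ be the matching of the brackets and let $M'$ be a mate. Number the cross-aisles $-k,\dots,k$. For pair $t$ of $M$, put both of its aisles into $F$ from cross-aisle $-(k+1-t)$ up to cross-aisle $0$. For pair $t$ of $M'$, do the same from $0$ up to $k+1-t$. Let $R$ consist of the ends of these subaisles and the vertices $v_{i,0}$ for which letter $i$ is $\mathtt2$.

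By \eqref{eq:order}, the odd links join the two extreme ends of each pair and meet no other subaisle of $F$. Together with $F$, they form one cycle. A shortest completion doubles links only on cross-aisle $0$, because every other link joins two vertices of this cycle. By Lemma~\ref{lem:rigid}, every minimal tour has the required state just below cross-aisle $0$.

\paragraph{Part (ii): The instances.}
Place the aisles at unit spacing and divide them into consecutive \emph{tokens}. A \emph{blank} is one aisle. A \emph{straight} is one aisle, which serves as both its entry and its exit. A \emph{shift} is two adjacent aisles, one chosen as its entry and the other as its exit. Suppose that there are $2k\ge2$ non-blank tokens. Let $M$ be a non-crossing perfect matching of them, with mate $M'$.

Let $z$ be the number of shifts. Let the integer $X$ be the sum of $z$, the distances between entries paired by $M$, and the distances between exits paired by $M'$. Put $H=X+2$ and $\delta=1/(2m)$. On the entries of pair $t$ of $M$, draw segments from height $-(k+1-t)H$ to height $\delta$. On the exits of pair $t$ of $M'$, draw segments from $-\delta$ to $(k+1-t)H$. Let $S$ be the union of these segments, let $\Lambda$ be its length, and put $L=\Lambda+X+\frac12$.

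Choose $\varepsilon\le1/(8L)$ with $\delta/\varepsilon$ an integer. Place a cross-aisle at every multiple of $\varepsilon$ in $[-kH,kH]$, and a pick at every intersection in $S$. One tour follows $S$, joins the extreme ends of each pair horizontally, and spends a further $1+2\delta$ at each shift. Its length is $\Lambda+X+2\delta z\le L$.

\paragraph{Part (ii): The horizontal edges.}
Let $T$ be a minimal tour. If $T$ omits an edge of $S$, then the pick at its upper end is the bottom of a maximal vertical piece of $T$, possibly a single point. Each such piece meets a horizontal edge. There are at most $L$ horizontal edges, and each meets two pieces. So $T$ omits length at most $2L\varepsilon\le\frac14$ from $S$.

After one copy of the covered part of $S$ is removed, length at most $X+\frac34$ remains. Thus $T$ has at most $X$ horizontal edges. Also, outside a set of heights of measure at most $X+1$, its vertical multiplicities are $1$ on $S$ and $0$ elsewhere. Between every two consecutive multiples of $H$ in $[-kH,kH]$, choose such a height that avoids the cross-aisles and $[-\delta,\delta]$. These heights divide the warehouse into a central slab and one slab for each pair of $M$ or $M'$.

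Within a slab, the number of horizontal edges between aisles $i$ and $i+1$ has the parity of the number of edges leaving the slab in aisles $1,\dots,i$. In the slab of a pair, this number is odd for each $i$ such that both aisles lie in the interval spanned by the entries of the pair (its exits, for $M'$). In the central slab, it is odd when the two aisles form a shift. This already accounts for $X$ edges. So $T$ has exactly one horizontal edge in each of these places and no others.

\paragraph{Part (ii): The states.}
In the slab of a pair of $M$, the horizontal edges stay between its two entries. By \eqref{eq:order}, no other aisle in this interval has an edge leaving the slab. By parity the two entries are therefore joined to each other, and they are joined to no other entry. Hence the part of $T$ below the central slab connects the entries exactly as $M$ does.

In the central slab, no edge joins different tokens. On the line at height $\varepsilon/2$, a blank thus has multiplicity $0$ and a straight has multiplicity $1$. A shift has one horizontal edge, and there are two possibilities (Fig.~\ref{fig:shift}).
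\begin{itemize}
\item The edge is above the line. The entry is then single. The exit is doubled to reach its pick at height $-\delta$, and it forms a class by itself.
\item The edge is below the line. The exit is then single. The entry is doubled to reach its pick at height $\delta$, and both are in the same class.
\end{itemize}
In either case, the state shows which of the two aisles is the entry.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.9]
\draw[thick] (0,-1.5)--(0,0.8)--(1.4,0.8)--(1.4,1.5);
\draw[thick,double,double distance=3pt] (1.4,0.8)--(1.4,-0.8);
\fill (0,0.8) circle (3pt) (1.4,-0.8) circle (3pt);
\draw[dashed] (-0.6,0)--(2,0);
\node at (0,-1.9) {entry}; \node at (1.4,-1.9) {exit};
\begin{scope}[xshift=5cm]
\draw[thick] (0,-1.5)--(0,-0.8)--(1.4,-0.8)--(1.4,1.5);
\draw[thick,double,double distance=3pt] (0,-0.8)--(0,0.8);
\fill (0,0.8) circle (3pt) (1.4,-0.8) circle (3pt);
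\draw[dashed] (-0.6,0)--(2,0);
\node at (0,-1.9) {entry}; \node at (1.4,-1.9) {exit};
\end{scope}
\end{tikzpicture}
\caption{The two ways in which a shift can cross the dashed line. They differ by a slide. The dots are the picks at heights $\delta$ and $-\delta$.}
\label{fig:shift}
\end{figure}

\paragraph{Part (ii): The count.}
We use only token sequences built from five kinds of \emph{cell}: a blank, a straight followed by a blank, two straights, and the two shifts. A cell has width one exactly when its first aisle has multiplicity $0$, and it has width two otherwise. Reading a state from left to right therefore recovers the cells, and its classes then recover $M$. So different choices of cells and $M$ give instances whose minimal tours have no state in common at height $\varepsilon/2$. A sufficient set needs one state for each choice.

Give a sequence with $r$ non-blank tokens the weight $2^r$. The total weight $u_m$ of the sequences of width $m$ satisfies
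\[
u_m=u_{m-1}+(2+4+2+2)\,u_{m-2},\qquad u_0=u_1=1,
\]
so $u_m=\Theta(\kappa^m)$. Each sequence of width $m-2$ can be extended by a cell with one or two straights so that $r$ becomes even and positive. The extended sequence has $C_{r/2}$ matchings, which is at least a constant times $2^r/m^{3/2}$. Summing over the sequences gives the bound.
\end{proof}

Part (i) shows that the words of Theorem~\ref{thm:algorithm} are all needed, apart from at most an exponentially small fraction. Part (ii) shows that no other convention for placing double traversals can lower the base of Theorem~\ref{thm:intersections} by as much as $0.08$. Theorems~\ref{thm:aisles} and~\ref{thm:blocks} concern states that record multiplicities and connections. They are not running-time lower bounds for arbitrary algorithms.

\section{Conclusion}

The value of structural results on double traversals depends on the direction in which the warehouse is swept. From aisle to aisle, every non-empty standard state remains necessary. From block to block, the growth rate falls from $6.83^m$ to $4^m$, and this base is tight. For picks at intersections it falls below $3.78^m$, which gives an exponentially faster algorithm for the rectilinear TSP on $m$ vertical or $m$ horizontal lines. Two questions are left open. One is to close the gap between $3.70$ and $3.78$. The other is whether a different kind of state allows picker routing with base $4$ in the number of cross-aisles.

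\end{document}
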